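# The adaptive PBDW method with a background outside the native space: divergence, sharp orders, and the role of the kernel scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Parametrized-Background Data-Weak (APBDW) method is well posed for any continuous background, but its error analysis requires the background to lie in the native space $H^\tau$ of the kernel. We determine its $L^2$ orders of convergence for a state in $H^s$ and a background in $H^t$, where $d/2<s,t<\tau$. Without a background, the order is $s$. With a background, it is generically $s+t-\tau$ in the absence of regularization, so the estimate can diverge even for exact data. The best Tikhonov parameter gives only $st/\tau$. An offline choice of the kernel scale gives the optimal order $\min\{s,t\}$. We also compute the sharp order of the unregularized method along its best subsequence, which depends explicitly on the dimension of the background.

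*Keywords and phrases:* variational data assimilation; kernel methods; universal kriging; escape from the native space.

## 1. Introduction

In state estimation, a field $u$ on $\Omega\subset\mathbb R^d$ is reconstructed from $M$ measurements and an imperfect model. The PBDW approach of Maday et al. [6] compresses the model into an $N$-dimensional background space $\mathcal Z_N$. It returns an element of this space plus an update of minimal norm. For pointwise data, Taddei [10] takes the update in the native space $H^\tau(\Omega)$ of a kernel, adds Tikhonov regularization, and adapts the regularization parameter $\xi$ and the kernel scale $\gamma$.

Solutions of a differential model are often rougher than the kernel. Well-posedness is therefore proved in [10] for all continuous backgrounds, while the error bounds there assume that $u$ and $\mathcal Z_N$ lie in $H^\tau$. For $N=0$ this assumption is unnecessary: on quasi-uniform centers of spacing $h$, kernel interpolation of $u\in H^s$ has error $O(h^s)$ [8]. We ask whether this survives the addition of a fixed background. *Can the background destroy the convergence of the kernel method, and if so, which hyper-parameter restores it?*

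For $u\in H^s$ and $\mathcal Z_N\subset H^t$, we obtain the following orders in $h$.

1. For $\xi=0$ and fixed $\gamma$, the order is $s+t-\tau$. Convergence for all such $u$ and $\mathcal Z_N$ holds if and only if $s+t\ge\tau$.
2. The best choice of $\xi$, even made with knowledge of $u$, gives $st/\tau$.
3. If one may also choose $\gamma\in[1,h^{-b}]$, the order is $s(t/\tau+b)$, until it reaches $\min\{s,t\}$.
4. Along the best subsequence of values of $M$, the order in the first item becomes $s+t_N-\tau$, where $t_N=\min_{\rho\ge1}\big(t\rho+(\tau-t)\rho^{1-N}\big)$. Thus a single background function always leaves a convergent subsequence. If $s+t<\tau$, finitely many can make the error tend to infinity.

All these orders are sharp, and the first three are attained by generic pairs $(u,\mathcal Z_N)$.

Several earlier results are close to ours. Estimates outside the native space go back to Brownlee and Light [3] and Narcowich, Ward and Wendland [8]; see [13] for recent inverse statements. In these works the background is polynomial or absent. The universal kriging bounds of [11] take trend functions in the native space. Wynne, Briol and Girolami allow a rough fitted mean, but assume that it remains bounded in $H^s$ [14, Assumption 4]. This fails in our divergent examples. Bolin and Wallin [2] showed that a mismatch of smoothness can drive a regression coefficient to zero or, for spectral observations, to infinity. Such growth is one ingredient of our examples, but it does not by itself spoil the estimate of the field. The effect of the kernel scale without a background is studied in [9]. To our knowledge, items 1–4 are new.

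Section 2 recalls the formulation. Section 3 contains an *a priori* bound and the sharp orders. Section 4 draws the consequences for the hyper-parameters. The examples that prove sharpness are constructed in Appendix A.

## 2. Formulation

### 2.1. Preliminaries

Let $\Omega$ be a bounded Lipschitz domain. We write $\|\cdot\|_r$ for the norm of $H^r(\Omega)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$.

Let $\Phi$ be real, even, continuous and integrable, with $\widehat\Phi(\omega)\simeq(1+|\omega|^2)^{-\tau}$ and $\tau>d/2$. Matérn kernels and the Wendland kernels of [10] are examples. For $\gamma\ge1$ we set
$$K_\gamma(x,x')=\gamma^{d-2\tau}\Phi(\gamma(x-x')).$$
The prefactor only rescales $\xi$. The Fourier transform of this kernel is comparable to $(\gamma^2+|\omega|^2)^{-\tau}$. By Stein's extension theorem, its native norm on $\mathcal U=H^\tau(\Omega)$ therefore satisfies (cf. [12])
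$$\|f\|_{(\gamma)}\simeq\gamma^\tau\|f\|_0+\|f\|_\tau. \tag{1}$$
For $\gamma=1$ we denote the kernel, the inner product and the norm by $K$, $(\cdot,\cdot)$ and $\|\cdot\|$.

The centers form a sequence $x_1,x_2,\dots$ in $\overline\Omega$. We set
$$\mathcal X_M=\{x_1,\dots,x_M\},\qquad h=h_M=M^{-1/d},\qquad |f|_M^2=\frac1M\sum_{m=1}^Mf(x_m)^2,$$
and we identify data vectors with functions on $\mathcal X_M$. We assume quasi-uniformity: the fill distance of $\mathcal X_M$ is $\lesssim h$, and its pairwise distances are $\gtrsim h$. Suitably enumerated dyadic grids have this property. We write $M_j=2^{jd}$, so that $h_{M_j}=2^{-j}$.

Outside the appendix, constants in $\lesssim$ depend only on $\Omega$, $\Phi$, the Sobolev exponents and the quasi-uniformity constants. Constants in $O(\cdot)$ may also depend on $u$ and $\mathcal Z_N$.

For $d/2<r\le\tau$ we have
$$\|f\|_0\lesssim|f|_M+h^\tau\|f\|_\tau,\qquad |f|_M\lesssim\|f\|_0+h^r\|f\|_r. \tag{2}$$
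The first bound is the sampling inequality [1, Theorem 4.1], [5, Theorem 4.8]. The second follows by extending $f$ and summing the scaled Sobolev embedding over disjoint balls around the centers.

Let $I_M$ denote interpolation on $\mathcal X_M$ with the kernel $K$. On $\mathcal U$, it is the orthogonal projection onto $\mathcal U_M=\operatorname{span}\{K(\cdot,x_m)\}_{m\le M}$. The next lemma collects known facts (cf. [8]).

**Lemma 2.1.** *Let $d/2<r\le\tau$, $f\in H^r(\Omega)$ and $h\le\ell\le1$. There is $f_\ell\in\mathcal U$ with*
$$\|f-f_\ell\|_0+|f-f_\ell|_M+\ell^\tau\|f_\ell\|_\tau\lesssim\ell^r\|f\|_r. \tag{3}$$
*Every $y\in\mathbb R^M$ has an interpolant $\mathcal Ey\in\mathcal U$ with*
$$\|\mathcal Ey\|_0+h^\tau\|\mathcal Ey\|_\tau\lesssim|y|_M. \tag{4}$$
*Moreover,*
$$\|I_My\|_0+h^\tau\|I_My\|\lesssim|y|_M,\qquad \|f-I_Mf\|_0+h^\tau\|I_Mf\|\lesssim h^r\|f\|_r. \tag{5}$$

*Proof.* For (3), extend $f$ to $\mathbb R^d$, discard the frequencies above $1/\ell$, and use (2). For (4), use disjoint smooth bumps of width $\simeq h$. The first bound in (5) follows from (4), the minimality of $\|I_My\|$, and (2). The second follows from (2) if $r=\tau$, and in general from the splitting $f=f_h+(f-f_h)$. □

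### 2.2. Adaptive PBDW statement

Let $\mathcal Z_N=\operatorname{span}\{\zeta_n\}_{n=1}^N\subset C(\overline\Omega)$ have dimension $N\ge1$. We take $M$ so large that no nonzero element of $\mathcal Z_N$ vanishes on $\mathcal X_M$. Given data $y$, the APBDW estimate is $u^\star=u^\star_{\xi,\gamma}=\eta^\star+z^\star$, where
$$(\eta^\star,z^\star)=\arg\min_{(\eta,z)\in\mathcal U\times\mathcal Z_N}\ \xi\|\eta\|_{(\gamma)}^2+|y-\eta-z|_M^2. \tag{6}$$
For $\xi=0$, one minimizes $\|\eta\|_{(\gamma)}$ subject to $\eta+z=y$ on $\mathcal X_M$. This is the original PBDW method.

The solution is unique and is given by a linear saddle-point system [10, Proposition 2.8], which remains valid for $\xi=0$. It is linear in $y$ and reproduces $\mathcal Z_N$. If a pair $(\eta,z)$ matches the data exactly, comparison in (6) gives, for every $\xi\ge0$,
$$\|\eta^\star\|_{(\gamma)}\le\|\eta\|_{(\gamma)},\qquad |y-u^\star|_M\le\sqrt\xi\,\|\eta\|_{(\gamma)}. \tag{7}$$
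For $\gamma=1$, whatever $\xi$ and $y$ are, the saddle-point system places $u^\star$ in the search space
$$\mathcal S_M=\mathcal Z_N+\Big\{\sum_{m\le M}\eta_mK(\cdot,x_m):\ \sum_{m\le M}\eta_mz(x_m)=0\ \ \forall z\in\mathcal Z_N\Big\}. \tag{8}$$

## 3. Error analysis

### 3.1. An *a priori* bound for continuous backgrounds

Two constants measure the part of the background that the sensors miss:
$$\varepsilon_M=\sup_{0\ne z\in\mathcal Z_N}\frac{\|z-I_Mz\|_0}{\|z\|_0},\qquad \kappa_M=\sup_{0\ne z\in\mathcal Z_N}\frac{\|z-I_Mz\|_0}{\|I_Mz\|}.$$
Each is obtained offline from an $N\times N$ eigenproblem. By (5) and the density of $\mathcal U$ in $C(\overline\Omega)$, we have $\varepsilon_M\to0$. Since $\|I_Mz\|$ is nondecreasing in $M$, (5) also gives
$$\varepsilon_M+\kappa_M=O(h^t)\qquad\text{if }\mathcal Z_N\subset H^t(\Omega),\quad d/2<t\le\tau. \tag{9}$$

**Proposition 3.1.** *Let $d/2<s\le\tau$, $u\in H^s(\Omega)+\mathcal Z_N$, $|y-u|_M\le\delta$ and $\varepsilon_M\le1/2$. Set $\ell=\max\{h,\xi^{1/(2\tau)}\}$ and $g=(\gamma\ell)^\tau$, and suppose that $g\le1$. Then*
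$$\|u-u^\star_{\xi,\gamma}\|_0\lesssim\Big(1+\min\Big\{\frac{\kappa_M}{h^\tau},\frac{\varepsilon_M}{g}\Big\}\Big)\Big((\ell^s+g)\inf_{z\in\mathcal Z_N}\|u-z\|_s+\delta\Big). \tag{10}$$

*Proof.* The method is linear and reproduces $\mathcal Z_N$. It thus suffices to prove (10) for $u\in H^s$, with the last factor replaced by $D=(\ell^s+g)\|u\|_s+\delta$.

By (1) and (3), $\ell^\tau\|u_\ell\|_{(\gamma)}+|y-u_\ell|_M\lesssim D$. If $\ell>h$, then $\xi=\ell^{2\tau}$, and we compare with $(u_\ell,0)$ in (6). If $\ell=h$, we apply (7) to $(u_\ell+\mathcal E(y-u_\ell),0)$, using (4) and $\gamma h\le1$. In both cases,
$$\ell^\tau\|\eta^\star\|_{(\gamma)}+|y-u^\star|_M\lesssim D.$$

Set $v=u_\ell-\eta^\star$ and $e=v-z^\star=u_\ell-u^\star$. Then $g\|v\|_0+h^\tau\|v\|_\tau+|e|_M\lesssim D$. We have
$$e=(v-I_Mv)+I_Me-(z^\star-I_Mz^\star),$$
so (5) yields
$$\|e\|_0\le CD+\|z^\star-I_Mz^\star\|_0.$$
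The last term is at most $\kappa_M(\|I_Mv\|+\|I_Me\|)\lesssim\kappa_Mh^{-\tau}D$. It is also at most
$$\varepsilon_M(\|v\|_0+\|e\|_0)\le C\varepsilon_MD/g+\tfrac12\|e\|_0.$$
Since $\|u-u_\ell\|_0\lesssim D$, these two alternatives give (10). □

### 3.2. Sharp orders of convergence

In the rest of section 3 and in the appendix, the data are exact and
$$u\in H^s(\Omega),\qquad \mathcal Z_N\subset H^t(\Omega),\qquad d/2<s,t<\tau.$$
Both $u$ and $\mathcal Z_N$ are fixed as $M\to\infty$. We consider the error of the interpolatory method, the error after optimal tuning, and the best-fit error of the search space:
$$E^{\rm int}_M=\|u-u^\star_{0,1}\|_0,\qquad E^{(b)}_M=\inf_{\xi\ge0,\ 1\le\gamma\le h^{-b}}\|u-u^\star_{\xi,\gamma}\|_0,\qquad E^{\rm bf}_M=\inf_{v\in\mathcal S_M}\|u-v\|_0.$$
For a nonnegative sequence $E=(E_M)$ we define
$$\underline{\rm ord}\,E=\liminf_{M\to\infty}\frac{\log E_M}{\log h_M},\qquad \overline{\rm ord}\,E=\limsup_{M\to\infty}\frac{\log E_M}{\log h_M}.$$
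The first order holds for all large $M$. The second holds along the best subsequence.

**Proposition 3.2.** *Let $N\ge1$ and $b_*=\min\{1,t/s\}-t/\tau$. For all $u$ and $\mathcal Z_N$,*
$$\underline{\rm ord}\,E^{\rm int}\ge s+t-\tau,\qquad \underline{\rm ord}\,E^{(b)}\ge s\Big(\frac t\tau+b\Big)\quad(0\le b<b_*). \tag{11}$$
*All these inequalities are equalities for $(u,\zeta_1,\dots,\zeta_N)$ in a dense $G_\delta$ subset of $H^s\times(H^t)^N$.*

*Proof.* We insert (9) in (10). The choice $\xi=0$, $\gamma=1$ gives
$$E^{\rm int}_M\lesssim(h^s+h^{s-\tau}\kappa_M)\|u\|_s, \tag{12}$$
and hence the first inequality. For the second, take $\gamma=h^{-b}$ and $\xi=\ell^{2\tau}$ with $\ell=h^{t/\tau+b}\ge h$. Then $g=h^t\le\ell^s$, so the error is $O(\ell^s)$. The equalities are proved in section A.2. □

**Remark 3.3.** If $s+t<\tau$, the PBDW estimates are generically unbounded in $L^2$. If $s+t\ge\tau$, the maps $u\mapsto u-u^\star_{0,1}$ are uniformly bounded from $H^s$ to $L^2$, by (12). They tend to zero on the dense subspace $\mathcal U$, by (10), and hence on all of $H^s$. This proves the convergence criterion stated in the introduction.

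### 3.3. Dependence on the dimension of the background

The loss in (11) comes from features of the background that lie between the sensors. Once such a feature is detected, it increases $\|I_Mz\|$ and stabilizes that direction for some time. To keep the method unstable for every $M$, the background functions must therefore take turns. The resulting exponent is
$$t_N=\min_{\rho\ge1}F(\rho),\qquad F(\rho)=t\rho+(\tau-t)\rho^{1-N}.$$
Explicitly,
$$t_N=\begin{cases}\tau,&N(\tau-t)\le\tau,\\[2pt] N\Big(\dfrac t{N-1}\Big)^{1-1/N}(\tau-t)^{1/N},&N(\tau-t)>\tau.\end{cases}$$
The sequence $t_N$ is nonincreasing, with $t_1=\tau$ and $t_N\to t$.

**Proposition 3.4.** *Let $N\ge1$. With infima taken over all $u\in H^s$ and all $N$-dimensional $\mathcal Z_N\subset H^t$,*
$$\inf\overline{\rm ord}\,E^{\rm int}=s+t_N-\tau,\qquad \inf\overline{\rm ord}\,E^{\rm bf}=\frac{s\,t_N}\tau,\qquad \inf\underline{\rm ord}\,E^{\rm bf}=\frac{st}\tau. \tag{13}$$

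The upper bounds on the errors rest on the following lemma.

**Lemma 3.5.** *Every $N$-dimensional $\mathcal Z_N\subset H^t$ satisfies $\overline{\rm ord}\,\kappa\ge t_N$.*

*Proof.* Set $a_j(z)=\|I_{M_j}z\|$. For large $j$ these are Euclidean norms on $\mathcal Z_N$. They are nondecreasing in $j$, and (5) gives $a_j(z)\lesssim2^{(\tau-t)j}\|z\|_t$.

The increment $I_{M_i}z-I_{M_{i-1}}z$ vanishes on $\mathcal X_{M_{i-1}}$ and has native norm at most $a_i(z)$. By (2) and telescoping,
$$\|z-I_{M_j}z\|_0\le C\sum_{i>j}2^{-\tau i}a_i(z). \tag{14}$$

Let $\beta>\overline{\rm ord}\,\kappa$ be finite; we show that $\beta\ge t_N$. Fix $\vartheta\in(0,t)$. Choose $j_0$ so large that $a_{j_0}$ is a norm, $C\sum_{i>j_0}2^{-\vartheta i}<1$, and $\kappa_{M_j}>2^{-\beta j}$ for all $j\ge j_0$. By (14), for every $j\ge j_0$ there are $i>j$ and $z\ne0$ with $a_i(z)\ge2^{(\tau-\vartheta)i-\beta j}a_j(z)$. Iterating, we obtain integers $j_0<j_1<\cdots$ and nonzero $z_n\in\mathcal Z_N$ with
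$$a_{j_n}(z_n)\ge2^{(\tau-\vartheta)j_n-\beta j_{n-1}}\,a_{j_{n-1}}(z_n). \tag{15}$$

The quadratic form $a_{j_n}^2-a_{j_{n-1}}^2$ is positive semidefinite. By the Cauchy–Schwarz inequality, there is a linear functional $\lambda_n$ on $\mathcal Z_N$ with $\lambda_n^2\le a_{j_n}^2-a_{j_{n-1}}^2$ and with equality at $z_n$. Define
$$Q_n=a_{j_0}^2+\sum_{k=1}^n\lambda_k^2\le a_{j_n}^2,\qquad S_n=j_0+\dots+j_n.$$
We estimate $\det Q_n$ in an $a_{j_0}$-orthonormal basis in two ways.

The formula for a rank-one update gives
$$\frac{\det Q_n}{\det Q_{n-1}}=1+\sup_{z\ne0}\frac{\lambda_n(z)^2}{Q_{n-1}(z)}\ge\frac{a_{j_n}(z_n)^2}{a_{j_{n-1}}(z_n)^2}.$$
Together with (15), this yields
$$\tfrac12\log_2\det Q_n\ge(\tau-\vartheta)(S_n-j_0)-\beta S_{n-1}.$$

On the other hand, $Q_n$ is the sum of the squares of $N+n$ functionals. The first $N$ have norm one, and $\lambda_k$ has norm $O(2^{(\tau-t)j_k})$. For $n\ge N$, the Cauchy–Binet formula and Hadamard's inequality give
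$$\tfrac12\log_2\det Q_n\le(\tau-t)(S_n-S_{n-N})+O(\log(n+1)).$$
Combining the two estimates, we find
$$(t-\vartheta)S_n+(\tau-t)S_{n-N}\le\beta S_{n-1}+O(\log(n+1)). \tag{16}$$

We finish with a ratio argument familiar from delay difference inequalities [4]. Divide (16) by $S_{n-1}\ge n(n-1)/2$. This shows that $\rho=\limsup S_n/S_{n-1}$ lies in $[1,\infty)$. Consequently $\liminf S_{n-N}/S_{n-1}\ge\rho^{1-N}$. Passing to the limit along a subsequence that realizes $\rho$, we get
$$\beta\ge(t-\vartheta)\rho+(\tau-t)\rho^{1-N}\ge(1-\vartheta/t)\,t_N.$$
It remains to let $\vartheta\to0$. □

*Proof.* (Proposition 3.4) Set $\ell^\tau=h^\tau+\kappa_M$, and apply (10) to $u_\ell$ with $s=\tau$, $\xi=0$ and $\gamma=1$. This gives an element of $\mathcal S_M$ within $L^2$ distance $C\ell^\tau\|u_\ell\|_\tau$ of $u_\ell$. By (3),
$$E_M^{\rm bf}\lesssim(h^\tau+\kappa_M)^{s/\tau}\|u\|_s.$$
This bound and (12), combined with (9) and Lemma 3.5, prove "$\ge$" in (13). The reverse inequalities are proved in sections A.3 and A.4. □

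**Remark 3.6.** Take $d=2$ and $\tau=5/2$, as in the experiments of [10], and let $s=t=1.1$. Interpolation without a background has order $1.1$. Generically, PBDW has order $-0.3$, and the best $\xi$ gives $0.484$. Since $t_{20}<1.36$, there is a pair $(u,\mathcal Z_{20})$ for which $E_M^{\rm int}\to\infty$ along the entire sequence.

**Remark 3.7.** The space $\mathcal S_M$ depends neither on the data nor on $\xi$. For $\gamma=1$, the lower bounds on $E^{\rm bf}$ therefore also apply to noisy data and to every validation rule for $\xi$.

## 4. Model adaptation

### 4.1. An offline choice of the kernel scale

**Corollary 4.1.** *Let $\gamma=\max\{1,\varepsilon_M^{1/\tau}/h\}$ and $0\le\xi\le h^{2\tau}$. For $s$, $u$, $y$ and $\varepsilon_M$ as in Proposition 3.1,*
$$\|u-u^\star_{\xi,\gamma}\|_0\lesssim(h^s+\varepsilon_M)\inf_{z\in\mathcal Z_N}\|u-z\|_s+\delta. \tag{17}$$
*With exact data, these estimates converge in $L^2$ for every $u\in C(\overline\Omega)$ and every $\mathcal Z_N\subset C(\overline\Omega)$.*

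*Proof.* Here $\ell=h$ and $g=\max\{h^\tau,\varepsilon_M\}$, so (10) reduces to (17). For continuous $u$, apply (17) to a smooth $\tilde u$ with $\delta=\|u-\tilde u\|_{L^\infty}$. Then let $M\to\infty$, and afterwards $\delta\to0$. □

Estimate (17) extends the multiplicative effect of [10, Remark 3.4] to rough backgrounds, with a constant independent of $\mathcal Z_N$. For $\mathcal Z_N\subset H^t$, it gives the order $\min\{s,t\}$.

**Remark 4.2.** No method satisfies a bound of this type with a better order for all backgrounds in $H^t$. Suppose that some reconstruction has error at most $C_M\inf_z\|u-z\|_s$ for all $u\in H^s+\mathcal Z_N$. It must map zero data to zero. Testing with a bump between the centers and with $z-I_Mz$ gives $C_M\gtrsim h^s+\kappa_M$. Finally, $\underline{\rm ord}\,\kappa=t$ for the generic tuples of Proposition 3.2, by (9) and (12).

### 4.2. Backgrounds that need no rescaling

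**Proposition 4.3.** *Let $\Omega$ be partitioned, up to a null set, into finitely many Lipschitz domains $T$. Suppose that each $z\in\mathcal Z_N\subset C(\overline\Omega)$ belongs to $H^\tau(T)$ for every $T$. Then $\kappa_M=O(h^\tau)$.*

*Proof.* By the cone property, $\mathcal X_M\cap T$ has fill distance $O(h)$ in $T$. The sampling inequality on $T$ gives
$$\|z-I_Mz\|_{L^2(T)}\le C_Th^\tau\big(\|z\|_{H^\tau(T)}+\|I_Mz\|\big).$$
For a fixed large $M_0$ and all $M\ge M_0$, finite dimensionality gives $\|z\|_{H^\tau(T)}\le C\|I_{M_0}z\|\le C\|I_Mz\|$. Summation over $T$ completes the proof. □

For such backgrounds, (10) gives the full order $s$ with $\gamma=1$ and $\xi=0$. This covers continuous finite element backgrounds on a fixed mesh, such as those used in [10].

## 5. Conclusions

A background outside the native space can turn a convergent kernel method into a divergent one. Tikhonov regularization restores convergence, but generically not the order. Rescaling the kernel gives the optimal order. The loss requires features at infinitely many scales; kinks along finitely many interfaces do not cause it.

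Two questions remain open. We determined the best-subsequence order of the search space, but we have not shown that tuning $\xi$ attains it. In addition, Lemma 3.5 and our examples use nested sets of centers, and non-nested families may have different exponents along subsequences.

## Appendix A. Proofs of the lower bounds

Constants in this appendix may depend on $N$ and on the fixed data of each construction. They never depend on $M$ or on a scale index.

### A.1. Preliminaries

Let $\{\varphi_p\}$ be an orthonormal basis of $L^2(\Omega)$ with $(f,\varphi_p)=\nu_p\langle f,\varphi_p\rangle$ for all $f\in\mathcal U$, where $\nu_p$ is nondecreasing. The min–max principle gives $\nu_p\simeq p^{2\tau/d}$: the lower bound comes from (2), and the upper bound from disjoint bumps.

For a finite sum $w=\sum c_p\varphi_p$, set $w^\sharp=\sum\nu_pc_p\varphi_p$. Then $(f,w)=\langle f,w^\sharp\rangle$ for $f\in\mathcal U$.

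For each $j\ge1$, choose $L^2$-unit functions
$$w_j\in\operatorname{span}\{\varphi_p:6M_j<p\le9M_j\},\qquad \psi_j\in\operatorname{span}\{\varphi_p:9M_j<p\le12M_j\}$$
that vanish on $\mathcal X_{M_j}$ and are $L^2$-orthogonal to $\mathcal U_{M_j}$. This is possible, because only $2M_j$ linear conditions are imposed on each function.

The index ranges are disjoint, so all these functions are mutually orthogonal in both inner products. For $w\in\{w_j,\psi_j\}$ and $0\le r\le\tau$, the eigenvalue bounds and the interpolation inequality give
$$\|w\|\simeq2^{\tau j},\qquad\|w\|_r\lesssim2^{rj},\qquad|\langle f,w\rangle|\lesssim2^{-\tau j}\|f\|_\tau. \tag{18}$$

### A.2. Generic equality in Proposition 3.2

We use condensation of singularities. Let $E$ be $E^{\rm int}$ or $E^{(b)}$, and let $\alpha$ exceed the order claimed for it. Let $\mathcal O_M$ be the set of tuples for which the matrix $(\zeta_n(x_m))_{m\le M,\,n\le N}$ has rank $N$ and $E_M>h^\alpha$.

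This set is open. Indeed, the estimate depends continuously on the tuple and on $(\xi,\gamma)$ in the compact set $[0,\infty]\times[1,h^{-b}]$, where $\xi=\infty$ stands for least squares.

Tuples $(u^0,\zeta_1^0,\dots,\zeta^0_N)$ of finite combinations of the $\varphi_p$, with independent $\zeta_n^0$, are dense. We show below that each of them is a limit of tuples in $\mathcal O_{M_j}$ as $j\to\infty$. By Baire's theorem, $\bigcap_{M'}\bigcup_{M\ge M'}\mathcal O_M$ is then a dense $G_\delta$ set. We intersect these sets over rational $\alpha$ and $b$. Since $E^{(b)}$ is nonincreasing in $b$, equality follows for every $b<b_*$.

Fix $\sigma\in(0,1)$. For large $j$, set
$$M=M_j,\qquad L=2^{-\lceil\sigma j\rceil}\simeq h^\sigma,\qquad w=w_{\lceil\sigma j\rceil},\qquad\psi=\psi_j.$$
Keep $\zeta_n=\zeta_n^0$ for $n\ge2$, and define
$$u=u^0+Aw,\qquad\zeta_1=\zeta_1^0+Bw+B'\psi,\qquad A=L^s/j,\quad B'=h^t/j.$$
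For large $j$, the functions $w$ and $\psi$ are orthogonal to $u^0$ and to all the $\zeta^0_n$.

Both choices of $B$ below satisfy $BL^{-t}\to0$ and $c:=A/B\to\infty$. The perturbations thus tend to zero in $H^s\times H^t$, hence uniformly, and the rank condition holds for large $j$. The pair $(u^0-c\zeta_1^0,\,c\zeta_1)$ matches the data. By (7) and (1),
$$\|\eta^\star\|_\tau\lesssim\gamma^\tau c\qquad\text{for all }\xi\ge0,\ \gamma\ge1. \tag{19}$$

*The tuned error.* Take $B=B'$ and $t/\tau+b<\sigma<\min\{1,t/s\}$. Then $w-\psi$ is $L^2$-orthogonal to $\mathcal Z_N$. For $\gamma\le h^{-b}$ and large $j$, (18) and (19) give
$$\langle u-u^\star,w-\psi\rangle=A-\langle\eta^\star,w-\psi\rangle\ge A\big(1-Cj\,h^{\sigma\tau-b\tau-t}\big)\ge A/2.$$
Thus $E_M^{(b)}\gtrsim h^{s\sigma}/j$. This exceeds $h^\alpha$ for large $j$ if $\sigma$ is close to $t/\tau+b$.

*The interpolation error.* Take $B=jL^\tau$, $\xi=0$ and $\gamma=1$. Write $z^\star=c\zeta_1+\sum_n\theta_n\zeta_n$. On $\mathcal X_M$ we have
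$$\sum_n\theta_n\zeta_n=u^0-c\zeta_1^0-\eta^\star.$$
Evaluating this identity on a fixed set of centers that is unisolvent for the $\zeta^0_n$, and using (19), we get $|\theta_n|\lesssim c$. Hence $\theta_1Bw-q$ vanishes on $\mathcal X_M$, where
$$q=u^0-c\zeta_1^0-\eta^\star-\sum_n\theta_n\zeta_n^0,\qquad\|q\|_\tau\lesssim c.$$
By (2) and (18),
$$|\theta_1|B\le|\langle q,w\rangle|+\|\theta_1Bw-q\|_0\lesssim L^\tau c+(h/L)^\tau|\theta_1|B.$$
Since $h/L\to0$, it follows that $|\theta_1|\lesssim c/j$. The function $\psi$ is $L^2$-orthogonal to $u$ and to $\eta^\star\in\mathcal U_M$. Therefore
$$E^{\rm int}_M\ge|\langle z^\star,\psi\rangle|=|c+\theta_1|B'\gtrsim j^{-3}h^{t+\sigma(s-\tau)}.$$
This exceeds $h^\alpha$ for large $j$ if $\sigma$ is close to $1$. □

### A.3. Lower bounds for the search space

Let $j_1<j_2<\cdots$ be positive integers. For $i>N$, set
$$k_i=tj_i+(\tau-t)j_{i-N},\qquad l_i=\lceil k_i/\tau\rceil,\qquad\alpha_i=i^{-2}2^{-tj_i}.$$
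The $l_i$ are strictly increasing, and $j_{i-N}<l_i\le j_i$. With congruences taken modulo $N$, define
$$\zeta_n=\sum_{i>N,\ i\equiv n}\alpha_i(w_{l_i}+\psi_{j_i}),\qquad u=\sum_{i>N}i^{-2}2^{-sl_i}w_{l_i}.$$
By (18), these series converge in $H^t$ and $H^s$ respectively. The $\zeta_n$ are nonzero and mutually $L^2$-orthogonal. We claim that
$$E^{\rm bf}_M\gtrsim i^{-6}2^{-sl_i}\qquad\text{for all }M\le M_{j_i}. \tag{20}$$

Fix $i$ and $n\equiv i$. Let $\tilde\zeta$ be the partial sum of $\zeta_n$ that ends with $\alpha_iw_{l_i}$ and omits $\alpha_i\psi_{j_i}$. Set
$$\chi=\tilde\zeta^\sharp-\alpha_i^{-1}\|\tilde\zeta\|^2\psi_{j_i}.$$

We first check that $\chi$ is $L^2$-orthogonal to $\mathcal S_M$. The remainder $\zeta_n-\tilde\zeta$ vanishes on $\mathcal X_M$. Hence every update $\eta$ in (8) satisfies
$$\langle\eta,\tilde\zeta^\sharp\rangle=(\eta,\tilde\zeta)=\sum_m\eta_m\zeta_n(x_m)=0.$$
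Also, $\langle\eta,\psi_{j_i}\rangle=0$ by construction. Disjointness of the index ranges gives $\langle\zeta_{n'},\chi\rangle=0$ for $n'\ne n$, and $\langle\zeta_n,\chi\rangle=\|\tilde\zeta\|^2-\|\tilde\zeta\|^2=0$.

Next, let $a=2^{(\tau-t)j_{i-N}}$, so that $2^{\tau l_i}\simeq2^{tj_i}a$. By (18), a term of index $i'$ in $\tilde\zeta$ has native norm $\lesssim(i')^{-2}a$, and its level is at most $l_i$. Therefore
$$\|\tilde\zeta\|\lesssim a,\qquad\|\tilde\zeta^\sharp\|_0\lesssim2^{\tau l_i}a,\qquad\|\chi\|_0\lesssim i^22^{\tau l_i}a.$$
All contributions to $\langle u,\chi\rangle$ are nonnegative. Keeping only that of $w_{l_i}$, we obtain
$$\langle u,\chi\rangle\gtrsim i^{-2}2^{-sl_i}\alpha_i2^{2\tau l_i}\simeq i^{-4}2^{(\tau-s)l_i}a.$$
Since $E_M^{\rm bf}\ge\langle u,\chi\rangle/\|\chi\|_0$, this proves (20).

The choice $j_i=i!$ and $M=M_{j_i}$ gives $\underline{\rm ord}\,E^{\rm bf}\le st/\tau$.

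Now let $\rho>1$ and $j_i=\lceil j_*\rho^i\rceil$, with $j_*$ large. Then
$$k_i=F(\rho)j_{i-1}+O(1). \tag{21}$$
Using (20) for $M_{j_{i-1}}<M\le M_{j_i}$, we find $\overline{\rm ord}\,E^{\rm bf}\le sF(\rho)/\tau$. Minimization over $\rho$ completes the proof of the last two identities in (13). If $t_N=\tau$, it also proves the first, because $E_M^{\rm int}\ge E_M^{\rm bf}$. □

### A.4. Lower bound for interpolation at every large $M$

It remains to treat the case $t_N<\tau$. Here $N\ge2$, and $F(\rho)=t_N$ for some $\rho>1$. We keep $j_i=\lceil j_*\rho^i\rceil$ and $k_i$ as above, with $M_{j_1}>N$.

*Building blocks.* Let $\{v_m\}$ be the Newton basis [7], obtained by orthonormalizing $\{K(\cdot,x_m)\}$ in $\mathcal U$. Then $I_Mv_m=v_m$ for $m\le M$, and $v_m$ vanishes on $\mathcal X_{m-1}$. For $m\ge2$ and $0\le r\le\tau$,
$$\|v_m\|_0\simeq h_m^\tau,\qquad\|v_m\|_r\lesssim h_m^{\tau-r}. \tag{22}$$
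The upper bounds follow from (2) and interpolation. For the lower bound, (5) and Agmon's inequality give
$$h_m^\tau\lesssim|v_m|_m=h_m^{d/2}|v_m(x_m)|\lesssim h_m^{d/2}\|v_m\|_0^{1-d/(2\tau)}.$$

*Construction.* For $j\ge j_1$ and $0\le n\le N$, write $v_{j,n}=v_{M_j+n}$. These functions are distinct. Let $A_i=2^{(\tau-t)j_i}$. For $j\ge j_N$ and $1\le n\le N$, let $a_n(j)=A_i$, where $i$ is the largest index with $i\equiv n$ and $j_i\le j$. Define
$$\zeta_n=\sum_{i\equiv n}j_i^{-2}A_iv_{j_i,0}+\sum_{j\ge j_N}j^{-3}a_n(j)v_{j,n},\qquad u=\sum_{j\ge j_N}\sum_{n=1}^Nj^{-2}2^{(\tau-s)j}v_{j,n}.$$
By (22), the series converge in $H^t$ and $H^s$ respectively. The operator $I_M$ acts on them by truncation. For large $M$, the $I_M\zeta_n$ are therefore nonzero and mutually orthogonal in $\mathcal U$.

For $\xi=0$ and fixed $z$, the optimal update is $I_M(u-z)$. Minimizing its norm over $z$ gives
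$$u-u^\star=(u-I_Mu)-\sum_{n=1}^Nc_n(\zeta_n-I_M\zeta_n),\qquad c_n=\frac{(I_Mu,I_M\zeta_n)}{\|I_M\zeta_n\|^2}. \tag{23}$$

*The coefficients.* For large $M$, choose $J$ and $i$ with $M_J\le M<M_{J+1}$ and $j_{i-1}\le J<j_i$. Each $n$ is congruent to exactly one $i'\in\{i,\dots,i+N-1\}$. For this index, $j_{i'}\simeq J$ and $a_n(J)=A_{i'-N}$. We have
$$J^{-2}A_{i'-N}\le\|I_M\zeta_n\|\lesssim A_{i'-N},\qquad\|I_Mu\|\lesssim2^{(\tau-s)J}.$$
It follows that
$$|c_n|\lesssim\frac{J^2\,2^{(\tau-s)J}}{A_{i'-N}}\quad\text{for all }n,\qquad c_n\gtrsim\frac{J^{-5}\,2^{(\tau-s)J}}{A_{i-N}}\quad\text{for }n\equiv i. \tag{24}$$
For the second bound, all terms in the numerator of $c_n$ are nonnegative, and we kept only that of $v_{J-1,n}$. There $a_n(J-1)=A_{i-N}$, because $N\ge2$.

*The unresolved parts.* We split $\zeta_n-I_M\zeta_n$ into three groups of terms and use (22).

- The terms with $v_{j,n}$, $J\le j<j_{i'}$, have total $L^2$ norm $\lesssim A_{i'-N}2^{-\tau J}$.
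- The term with $v_{j_{i'},0}$ has $L^2$ norm $\simeq J^{-2}2^{-tj_{i'}}$.
- The remaining terms have total $L^2$ norm $\lesssim J^{-3}2^{-tj_{i'}}$, which is negligible compared with the previous term.

Also, $\|u-I_Mu\|_0\lesssim2^{-sJ}$. Inserting these bounds and (24) in (23), and using the triangle inequality, we obtain
$$E_M^{\rm int}\ge2^{(\tau-s)J}\Big(c_0J^{-7}2^{-k_i}-CJ^2\big(2^{-k_{i+1}}+2^{-\tau J}\big)\Big)$$
for some $c_0>0$. By (21), $k_i\le t_NJ+O(1)$ and $k_{i+1}-k_i\gtrsim J$. Since $t_N<\tau$, the first term dominates. Hence
$$E_M^{\rm int}\gtrsim(\log M)^{-7}\,h^{\,s+t_N-\tau}\qquad\text{for all large }M.$$
This completes the proof of Proposition 3.4. □
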